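\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\def\Re{\mathbb{R}}
\def\E{\mathbb{E}}
\def\G{\mathbb{G}}
\def\ind{\mathbb{I}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\B{\mathcal{B}}
\def\Ex{\mathcal{E}}
\def\txi{\tilde{\xi}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\bmu{\boldsymbol{\mu}}
\def\one{\boldsymbol{1}}
\def\rP{\mathrm{P}}
\def\rL{\mathrm{L}}

\title{Exact Penalization of Chance Constrained Programs with\\ Penalty Parameters Independent of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

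\begin{document}
\maketitle

\begin{abstract}
We determine how large the penalty parameter must be for the primal and lifted penalty formulations of a sampled chance constrained program to be exact. Li, Jiang, and Jiang (2026) proved that some finite parameter suffices for convex problems that are polyhedral or satisfy a generalized Mangasarian--Fromovitz condition. We first replace these hypotheses by a necessary and sufficient one. We then bound the parameter for a random sample of size $S$, without constraint qualifications, convexity, or smoothness in the decision. We assume instead that the constraint violation grows along one coordinate of the uncertainty whose conditional density is bounded by $\kappa$. Averaged over the risk level, the probability that a parameter $\sigma$ is not exact is at most $\kappa\Delta/\sigma$, where $\Delta$ is the range of the objective. This holds for every sample size and dimension, and equality is attained. At a prescribed risk level, finite Fisher information gives a bound of order $\sqrt S/\sigma$, which is optimal in the worst case. Under a standard empirical process condition, the least exact parameters remain bounded in probability as $S\to\infty$ at almost every risk level. We bound their asymptotic tails by the slope of the true optimal value, with a sharp constant when the Fisher information is finite or the true solution is unique.
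\end{abstract}

\section{Introduction}

Chance constrained programs model decisions that must satisfy an uncertain constraint with high probability, and penalty methods have become an efficient way to compute such decisions. We consider the program
\begin{equation}\label{p:ccp}
\min_{\x\in\X}\bigl\{f(\x):\Pr\{g(\x,\txi)\le0\}\ge1-\alpha\bigr\},
\end{equation}
where $\txi$ is a random vector and $\alpha\in(0,1)$ is the risk level. Let $\xi^1,\dots,\xi^S$ be independent copies of $\txi$, and put $g_s(\x):=g(\x,\xi^s)$ and $m:=\lfloor\alpha S\rfloor$. If $N(\x)$ denotes the number of scenarios with $g_s(\x)>0$, the sample average approximation (SAA) of Problem~\eqref{p:ccp} is
\begin{equation}\label{p:saa}
v^*=\min\{f(\x):\x\in\hat\X\},\qquad \hat\X:=\{\x\in\X:N(\x)\le m\}.
\end{equation}

Li, Jiang, and Jiang~\cite{LJJ} developed algorithms for two penalized versions of Problem~\eqref{p:saa}. With $g_{(1)}(\x)\le\dots\le g_{(S)}(\x)$ the ordered constraint values and $\sigma>0$, the \emph{primal} formulation is
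\begin{equation}\label{p:primal}
\min_{\x\in\X}\ f(\x)+\sigma[g_{(S-m)}(\x)]_+,
\end{equation}
and the \emph{lifted} formulation is
\begin{equation}\label{p:lifted}
\min_{\x\in\X,\ \y\in\Re^S_+,\ \z\in[0,1]^S}\bigl\{f(\x)+\sigma\y^\top\z:\ \one^\top\z\ge S-m,\ g_s(\x)\le y_s\ \forall s\in[S]\bigr\}.
\end{equation}
Adding the constraint $\y^\top\z=0$ to~\eqref{p:lifted} gives the \emph{complementarity formulation} of the SAA. Their global exact penalty theorem~\cite[Theorem~3.1]{LJJ} concerns the following statements about a point $\bar\x$:
\begin{itemize}
\item[(E1)] $\bar\x$ solves Problem~\eqref{p:saa};
\item[(E2)] $\bar\x\in\hat\X$, and $\bar\x$ solves Problem~\eqref{p:primal} for all large $\sigma$;
\item[(E3)] some $(\bar\x,\bar\y,\bar\z)$ solves the complementarity formulation;
\item[(E4)] some $(\bar\x,\bar\y,\bar\z)$ with $\bar\y^\top\bar\z=0$ solves Problem~\eqref{p:lifted} for all large $\sigma$.
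\end{itemize}
In their setting, $\hat\X\ne\varnothing$, the set $\X$ is compact and convex, $f$ is smooth and convex, and each $g_s$ is a finite maximum of smooth convex functions. They prove that (E1)--(E4) are equivalent if $\X$ and the $g_s$ are polyhedral, or if a generalized Mangasarian--Fromovitz constraint qualification (MFCQ) holds at every zero of $g_{(S-m)}$ in $\X$.

That theorem does not say how large $\sigma$ has to be. Its threshold comes from a compactness argument or from a maximum over $\binom Sm$ scenario subsets, so it depends on the sample in an uncontrolled way. The SAA is accurate only for large $S$, and large penalties make computation harder. It is therefore natural to ask whether one moderate parameter is exact for all sample sizes. We show that, with high probability and at almost every risk level, the answer is yes, and that no constraint qualification is needed. Our standing assumption is the following.

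\begin{assumption}\label{ass:basic}
The set $\X\subseteq\Re^d$ is nonempty and compact. The functions $f$ and $g(\cdot,\xi)$ are continuous on $\X$ for every $\xi$, and $g(\x,\cdot)$ is Borel measurable for every $\x\in\X$.
\end{assumption}

Assumption~\ref{ass:basic} is in force throughout. It allows nonconvex functions and integer variables. We write $f_{\max}:=\max_\X f$ and $\Delta:=f_{\max}-\min_\X f$.

\subsection{Relevant Literature}

\noindent\textbf{Penalty Methods for Chance Constrained Programs.}
The SAA was analyzed by Luedtke and Ahmed~\cite{LA}. Problem~\eqref{p:primal} builds on the difference of convex reformulation of Wang et al.~\cite{WJKB}, and the complementarity formulation appears in Jiang and Xie~\cite{JX}. Curtis et al.~\cite{CWZ} used a penalty closely related to~\eqref{p:lifted}. The closest result to ours is the theorem of~\cite{LJJ} recalled above. Subsequently, Nguyen~\cite[Theorem~3.2]{Nguyen} proved global exactness for a multi-period portfolio model, with a threshold given by a polyhedral error bound constant. Branda~\cite{Branda} used a calmness condition for discrete distributions. Laguel et al.~\cite{LMV} exactly penalized the lower level of a bilevel reformulation, with a threshold that grows with the sample size.

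Penalty parameters that stay finite as $S\to\infty$ were studied by Cui, Liu, and Pang~\cite[Section~5]{CLP}. They replace the indicator function by a continuous approximation of fixed accuracy, impose a directional derivative condition, and prove convergence of stationary points. Our results concern global minimizers of the unsmoothed SAA and need no such condition.

\smallskip
\noindent\textbf{Exact Penalization and Random Perturbations.}
For convex programs, exactness is characterized by Lagrange multipliers~\cite{Bertsekas}. In general it is equivalent to calmness, which is known to hold for a dense set of right-hand sides~\cite{Burke,Clarke}. Our bounds can be read as quantitative versions of this fact, with the randomness supplied by the sample. Conditioning on all data except one variable of bounded density is a standard device in smoothed analysis; see Beier and V\"ocking~\cite{BV}. We also use the integration by parts behind the Cram\'er--Rao inequality, and a first-order expansion of SAA optimal values in the spirit of Shapiro~\cite{Shapiro}. To our knowledge, no tail bounds on the least exact parameters of~\eqref{p:primal} and~\eqref{p:lifted} were previously available.

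\subsection{Summary of Contributions}

Suppose that $\hat\X\neq\varnothing$. We call $\sigma$ \emph{exact} for a penalty formulation if all its global minimizers have $\x\in\hat\X$. We say that $\sigma$ \emph{fails} if $\hat\X\ne\varnothing$ and $\sigma$ is not exact. Our results cover both formulations.
\begin{itemize}
\item[(i)] For any fixed convex instance, (E1)--(E4) are equivalent if and only if every optimal scenario subproblem has a Lagrange multiplier (Theorem~\ref{thm:convex}). This contains \cite[Theorem~3.1]{LJJ} and gives formulas for the least exact parameters.

\item[(ii)] For a random sample, under a conditional density bound $\kappa$ and with no constraint qualification or convexity, we prove in Theorem~\ref{thm:finite} that
\[
\int_0^1\Pr\{\sigma\text{ fails}\}\,d\alpha\le\frac{\kappa\Delta}{\sigma}\qquad\text{for all }S\text{ and }d.
\]
If the Fisher information $J$ is finite, then $\Pr\{\sigma\text{ fails}\}\le\Delta\sqrt{SJ}/(2\sigma)$ at every $\alpha$.

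\item[(iii)] Under a Donsker condition, the least exact parameters are bounded in probability, uniformly in $S$, at almost every feasible risk level (Theorem~\ref{thm:asym}). If $J<\infty$ and $V(\alpha)$ is the optimal value of Problem~\eqref{p:ccp}, then
\[
\limsup_{S\to\infty}\Pr\{\sigma\text{ fails}\}\le\frac{\min\{\kappa,\sqrt{\alpha(1-\alpha)J}\}\,|V'(\alpha)|}{\sigma}.
\]
This holds for every $\sigma>0$ in the lifted formulation, and above an explicit constant in the primal one.

\item[(iv)] One-dimensional linear instances show that the leading constants in Theorems~\ref{thm:finite} and~\ref{thm:asym}(b) cannot be improved. A convex instance shows that exceptional risk levels do occur.
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:fixed} treats a fixed sample. Section~\ref{sec:finite} proves the finite-sample bounds, and Section~\ref{sec:asym} removes the dependence on $S$ at a fixed risk level. Section~\ref{sec:sharp} gives the matching examples, and Section~\ref{sec:conclusion} closes with open questions. Appendix~\ref{sec:prelim} states the classical results that we use and addresses measurability.

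\smallskip
\noindent\textbf{Notation.}
We write $[S]=\{1,\dots,S\}$ and $[t]_+=\max\{t,0\}$. The symbol $\ind\{\cdot\}$ is an indicator, and $\one$ is the all-ones vector. An infimum over the empty set is $+\infty$, and a supremum of nonnegative numbers over the empty set is $0$. We denote by $\B$ the countable family of nonempty sets $\X\cap Q$, where $Q$ is a closed box with rational vertices; note that $\X\in\B$. The symbols $O_P$ and $o_P$ denote orders in probability as $S\to\infty$.

\section{Exact Penalty Frameworks for a Fixed Sample}\label{sec:fixed}

In this section the functions $g_1,\dots,g_S$ are deterministic. Section~\ref{sec:least} characterizes exactness in the convex setting. Section~\ref{sec:sens} shows that an inexact penalty forces the optimal value to be sensitive to the data, which is the basis of all later bounds.

\subsection{The Least Exact Penalty Parameters}\label{sec:least}

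We index the primal and lifted formulations by $j\in\{\rP,\rL\}$. For $T\subseteq[S]$, define
\[
R_T^\rP(\x):=\max_{s\in T}[g_s(\x)]_+,\qquad R_T^\rL(\x):=\sum_{s\in T}[g_s(\x)]_+,\qquad R^j(\x):=\min_{|T|\ge S-m}R^j_T(\x),
\]
and let $F^j:=f+\sigma R^j$. The minimum is attained by the $S-m$ smallest constraint values. Hence $F^\rP$ is the objective of~\eqref{p:primal}. For fixed $\x$, the least feasible value of $\y^\top\z$ in~\eqref{p:lifted} is $R^\rL(\x)$, so $F^\rL$ results from minimizing out $(\y,\z)$. Both $R^j$ vanish exactly on $\hat\X$. When $\hat\X\ne\varnothing$, the \emph{least exact parameters} are
\[
\sigma_j:=\sup_{\x\in\X\setminus\hat\X}\frac{[v^*-f(\x)]_+}{R^j(\x)}\in[0,\infty].
\]

\begin{lemma}\label{lem:threshold}
Suppose that $\hat\X\ne\varnothing$. Then the following statements hold.
\begin{itemize}
\item[(a)] Every $\sigma>\sigma_j$ is exact, no $\sigma<\sigma_j$ is exact, and $\sigma_\rL\le\sigma_\rP\le(S-m)\sigma_\rL$.
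\item[(b)] If $\sigma$ is exact for~\eqref{p:primal}, then \eqref{p:primal} and~\eqref{p:saa} have the same solutions. If $\sigma$ is exact for~\eqref{p:lifted}, then \eqref{p:lifted} and the complementarity formulation have the same solutions.
\item[(c)] Statements (E1)--(E4) are equivalent for every $\bar\x\in\X$ if and only if $\sigma_\rP<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(a).} If $\sigma>\sigma_j$, then $F^j>v^*$ on $\X\setminus\hat\X$. If $\sigma<\sigma_j$, then $\min_\X F^j<v^*$, so no minimizer lies in $\hat\X$. The inequalities follow from $R^\rP\le R^\rL\le(S-m)R^\rP$.

\smallskip\noindent\textbf{(b).} If $\sigma$ is exact, then $\min_\X F^j=v^*$, which proves the first claim. In the lifted case, every solution of~\eqref{p:lifted} has $\y^\top\z=R^\rL(\x)=0$. Adding the constraint $\y^\top\z=0$ therefore does not change the solution set.

\smallskip\noindent\textbf{(c).} The feasible set of the complementarity formulation projects onto $\{R^\rL=0\}=\hat\X$, so (E1) and (E3) are always equivalent. If $\sigma_\rP<\infty$, parts (a) and (b) give the remaining equivalences. Conversely, if a solution of~\eqref{p:saa} satisfies (E2), then $F^\rP\ge v^*$ on $\X$ for some $\sigma$, and hence $\sigma_\rP\le\sigma$.
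\end{proof}

For $|T|=S-m$, consider the scenario subproblem $v_T:=\inf\{f(\x):\x\in\X,\ g_s(\x)\le0\ \forall s\in T\}$, so that $v^*=\min_Tv_T$. Define
\[
\Lambda_T:=\Bigl\{\bmu\in\Re^T_+:\ f(\x)+\sum_{s\in T}\mu_sg_s(\x)\ge v^*\ \ \forall\x\in\X\Bigr\}.
\]
If $v_T=v^*$, then $\Lambda_T$ is the set of Lagrange multipliers of the subproblem. The next theorem applies the classical duality argument for convex penalties~\cite{Bertsekas} to each subproblem.

\begin{theorem}\label{thm:convex}
Suppose that $\X$, $f$, and $g_1,\dots,g_S$ are convex and that $\hat\X\ne\varnothing$. Then
\[
\sigma_\rP=\max_{|T|=S-m}\ \inf_{\bmu\in\Lambda_T}\|\bmu\|_1,\qquad
\sigma_\rL=\max_{|T|=S-m}\ \inf_{\bmu\in\Lambda_T}\|\bmu\|_\infty .
\]
Statements (E1)--(E4) are equivalent for every $\bar\x\in\X$ if and only if $\Lambda_T\ne\varnothing$ for every $T$ with $v_T=v^*$.
\end{theorem}

\begin{proof}
Let $\sigma\geq 0$. We have $\sigma\ge\sigma_j$ if and only if $\min_\X(f+\sigma R_T^j)\ge v^*$ for all $T$ with $|T|=S-m$. Let $\|\cdot\|$ be the $\ell_1$-norm if $j=\rP$ and the $\ell_\infty$-norm if $j=\rL$. Then $\sigma R^j_T(\x)$ is the maximum of $\sum_{s\in T}\mu_sg_s(\x)$ over $\bmu\ge0$ with $\|\bmu\|\le\sigma$. Proposition~\ref{prop:minimax} gives
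\[
\min_\X(f+\sigma R^j_T)=\max_{\bmu\ge0,\ \|\bmu\|\le\sigma}\ \min_\X\Bigl(f+\sum_{s\in T}\mu_sg_s\Bigr).
\]
This value is at least $v^*$ exactly when $\Lambda_T$ contains a point of norm at most $\sigma$, which proves both formulas. The same proposition gives $\sup_{\bmu\ge0}\min_\X(f+\sum_{s\in T}\mu_sg_s)=v_T$. Thus $\Lambda_T\ne\varnothing$ whenever $v_T>v^*$, and the last claim follows from Lemma~\ref{lem:threshold}(c).
\end{proof}

Since the multiplier condition is necessary, it holds under either hypothesis of \cite[Theorem~3.1]{LJJ}. It is strictly weaker. For example, let $S=2$, $m=1$, $\X=[-2,2]$, $f(x)=x$, $g_1(x)=(x-1)^2$, and $g_2(x)=x(x+1)$. The data are not polyhedral, and the generalized MFCQ fails at $x=1$, near which $g_{(1)}(x)=(x-1)^2$. The only optimal subproblem is $T=\{2\}$, and it has the multiplier $1$.

\subsection{Inexactness and Sensitivity of the Optimal Value}\label{sec:sens}

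A random SAA may be infeasible, so we cap the penalized optimal value. Define
\[
p^j:=\min\Bigl\{f_{\max},\ \min_\X F^j\Bigr\},\qquad \M^j:=\{\x\in\X:F^j(\x)=p^j\}.
\]
Then $p^j\in[f_{\max}-\Delta,f_{\max}]$. If $\hat\X\ne\varnothing$, the cap has no effect and $\M^j$ is the set of minimizers of $F^j$. We measure inexactness by the \emph{excess}
\[
\Ex^\rP:=\sup_{\x\in\M^\rP}\ind\{N(\x)>m\},\qquad \Ex^\rL:=\sup_{\x\in\M^\rL}[N(\x)-m]_+ .
\]
In both formulations,
\begin{equation}\label{eq:fail}
\ind\{\sigma\text{ fails}\}\le\Ex^j .
\end{equation}
In the lifted formulation, the excess also counts how many scenarios beyond the permitted $m$ a minimizer can violate.

\begin{lemma}\label{lem:sens}
There exists $t_0>0$ with the following property. Let $0<t\le t_0$, and let $\check g_s$ be continuous functions with $[\check g_s]_+\le[g_s-t]_+$ on $\X$ for all $s\in[S]$. Then their capped value $\check p^j$ satisfies
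\[
p^j-\check p^j\ge\sigma\Ex^jt .
\]
\end{lemma}

\begin{proof}
The residuals of the new functions satisfy $\check R^j\le R^j$, which settles the case $\Ex^j=0$. Otherwise, let $\x\in\M^j$ attain $\Ex^j$, and let $t_0$ be the smallest positive number among the $g_s(\x)$. Let $T$ index the $S-m$ smallest values $g_s(\x)$. Exactly $N(\x)-m\ge1$ of these values are positive, and each of their positive parts decreases by at least $t$. The other positive parts in $T$ remain zero. Therefore
\[
\check R^\rP(\x)\le R^\rP(\x)-t,\qquad \check R^\rL(\x)\le R^\rL(\x)-(N(\x)-m)t .
\]
In either case, $\check p^j\le f(\x)+\sigma\check R^j(\x)\le p^j-\sigma\Ex^jt$.
\end{proof}

A bounded monotone function cannot have a large slope on a large set. For arbitrary data, this already gives a quantitative form of generic calmness~\cite{Burke,Clarke}.

\begin{corollary}\label{cor:tolerance}
Let $\Ex^j(\tau)$ be the excess when every $g_s$ is replaced by $g_s-\tau$. Then $\int_\Re\Ex^j(\tau)\,d\tau\le\Delta/\sigma$.
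\end{corollary}

\begin{proof}
The capped value is nonincreasing in $\tau$ and varies by at most $\Delta$. By Lemma~\ref{lem:sens}, its derivative is at most $-\sigma\Ex^j(\tau)$ almost everywhere. Integrating and using Proposition~\ref{prop:monotone} proves the claim.
\end{proof}

\section{Finite-Sample Bounds on the Penalty Parameter}\label{sec:finite}

We now return to the i.i.d.\ sample and leave the constraints unperturbed. We first state the distributional assumptions and verify them for standard models. We then prove bounds that hold for every $S$.

\subsection{Distributional Assumptions}

\begin{assumption}[Bounded density]\label{ass:density}
Possibly after a change of variables, $\txi=(\tilde\omega,\tilde\eta)$ with $\tilde\eta$ real, and
\begin{equation}\label{eq:level}
[g(\x,\omega,\eta-t)]_+\le[g(\x,\omega,\eta)-t]_+\qquad\text{for all }\x\in\X,\ \omega,\ \eta\in\Re,\ t\ge0 .
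\end{equation}
Given $\tilde\omega=\omega$, the variable $\tilde\eta$ has a density $\rho(\cdot\,|\,\omega)$, and $\kappa:=\E\bigl[\operatorname{ess\,sup}_\eta\rho(\eta\,|\,\tilde\omega)\bigr]<\infty$.
\end{assumption}

\begin{assumption}[Finite Fisher information]\label{ass:fisher}
The densities $\rho(\cdot\,|\,\omega)$ are absolutely continuous, and the negative score $\psi(\omega,\eta):=-\partial_\eta\log\rho(\eta\,|\,\omega)$ satisfies $J:=\E[\psi(\txi)^2]<\infty$.
\end{assumption}

We set $\psi=0$ where $\rho=0$. Under Assumption~\ref{ass:fisher}, for almost every $\omega$,
\begin{equation}\label{eq:score}
\rho(\eta\,|\,\omega)=\int_\eta^\infty\psi(\omega,r)\rho(r\,|\,\omega)\,dr,\qquad \int_\Re\psi(\omega,r)\rho(r\,|\,\omega)\,dr=0 .
\end{equation}
In particular, $\E\psi(\txi)=0$ and $\kappa\le\frac12\E|\psi(\txi)|\le\frac12\sqrt J$.

Nothing is required of the law of $\tilde\omega$. Condition~\eqref{eq:level} holds for any random right-hand side, that is, for $g=g_0(\x,\omega)+\eta$. It also holds for all three models tested in \cite[Section~5]{LJJ}. We verify this and compute the constants for $\txi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite.
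\begin{itemize}
\item[(i)] In the portfolio model, $g=R-\xi^\top\x$ with $\one^\top\x=1$. In the resource planning model, $g=\max_k(\xi_k-\sum_ix_{ik})$. Write $\xi=\omega-\eta\one$ in the first model and $\xi=\omega+\eta\one$ in the second, with $\omega\perp\one$. Then $g$ has the form $g_0(\x,\omega)+\eta$. In the Gaussian case, $J=\one^\top\Sigma^{-1}\one$ and $\kappa=\sqrt{J/(2\pi)}$.

\item[(ii)] In the quadratic model, $g=Q-\theta$ with $Q=\max_k\sum_i\xi_{ik}^2x_i^2$ and $\theta>0$. Write $\xi=e^{\eta/(2\theta)}\omega$ with $\|\omega\|_2=1$. Decreasing $\eta$ by $t$ multiplies $Q$ by $e^{-t/\theta}\le\theta/(\theta+t)$. Hence $e^{-t/\theta}Q-\theta\le\frac{\theta}{\theta+t}(Q-\theta-t)$, which gives~\eqref{eq:level}. In the Gaussian case, $\psi(\xi)=(\xi^\top\Sigma^{-1}(\xi-\mu)-\dim\xi)/(2\theta)$, so $J<\infty$.
\end{itemize}

\subsection{Global and Local Exact Penalty Properties}

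Fix $j$ and $\sigma$, and omit the superscript $j$. For $0\le k\le S-1$, let $q_k$ be the capped value when scenario~$1$ is deleted and $k$ violations are allowed among the others:
\[
q_k:=\min\Bigl\{f_{\max},\ \min_{T\subseteq\{2,\dots,S\},\ |T|\ge S-1-k}\ \min_\X\,(f+\sigma R_T)\Bigr\},\qquad q_{-1}:=f_{\max}.
\]
The difference $q_{m-1}-q_m$ is the gain from being allowed one more violation. The next lemma bounds the expected excess by this gain, and also by a covariance.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:density},
\begin{equation}\label{eq:key-a}
\sigma\,\E[\Ex]\le S\kappa\,\E[q_{m-1}-q_m].
\end{equation}
If Assumption~\ref{ass:fisher} also holds, then
\begin{equation}\label{eq:key-b}
\sigma\,\E[\Ex]\le\E\Bigl[p\sum_{s=1}^S\psi(\xi^s)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi^s=(\omega_s,\eta_s)$ and fix $\omega_1,\dots,\omega_S$. By~\eqref{eq:level}, $p$ is a bounded function of $\boldsymbol\eta=(\eta_1,\dots,\eta_S)$ that is nondecreasing in each coordinate. By Proposition~\ref{prop:monotone}, it is differentiable almost everywhere. At a point of differentiability, \eqref{eq:level} and Lemma~\ref{lem:sens} give
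\[
\sum_{s=1}^S\partial_sp=\lim_{t\downarrow0}\frac{p(\boldsymbol\eta)-p(\boldsymbol\eta-t\one)}{t}\ge\sigma\Ex .
\]
The vector $\boldsymbol\eta$ has a conditional density, so this holds almost surely. By symmetry of the sample,
\begin{equation}\label{eq:partial}
\sigma\,\E[\Ex]\le S\,\E[\partial_1p].
\end{equation}

Now fix all data except $\eta_1$, and let $h(\eta_1)$ be the resulting value of $p$. If $|T|\ge S-m$, then $T\setminus\{1\}$ is admissible in the definition of $q_m$. Every set admissible for $q_{m-1}$ is admissible for $p$. Hence
\begin{equation}\label{eq:sandwich}
q_m\le h(\eta_1)\le q_{m-1}\qquad\text{for all }\eta_1,
\end{equation}
where for $m=0$ the upper bound is the cap. Since $h$ is nondecreasing,
\[
\int h'(r)\rho(r\,|\,\omega_1)\,dr\le(q_{m-1}-q_m)\operatorname{ess\,sup}_r\rho(r\,|\,\omega_1).
\]
The two factors on the right are independent. Taking expectations and using~\eqref{eq:partial} proves~\eqref{eq:key-a}.

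For~\eqref{eq:key-b}, let $dh$ be the finite Stieltjes measure of $h$, and suppress $\omega_1$. Proposition~\ref{prop:monotone}, the identities~\eqref{eq:score}, and Fubini's theorem give
\[
\int h'\rho\,dr\le\int\rho\,dh=\int\bigl(h(r)-h(-\infty)\bigr)\psi(r)\rho(r)\,dr=\int h\psi\rho\,dr .
\]
Thus $\E[\partial_1p]\le\E[p\,\psi(\xi^1)]$. Combining this with~\eqref{eq:partial} and symmetry completes the proof.
\end{proof}

The factor $S$ in~\eqref{eq:key-a} disappears on averaging over the risk level, because the gains $q_{m-1}-q_m$ add up to $\Delta$.

\begin{theorem}\label{thm:finite}
Suppose that Assumption~\ref{ass:density} holds. For both formulations, every $S\ge1$, and every $\sigma>0$, the following statements hold.
\begin{itemize}
\item[(a)] Averaged over the risk level,
\[
\int_0^1\Pr\{\sigma\text{ fails}\}\,d\alpha\le\int_0^1\E[\Ex]\,d\alpha\le\frac{\kappa\Delta}{\sigma}.
\]
\item[(b)] If Assumption~\ref{ass:fisher} holds, then for every $\alpha\in(0,1)$,
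\[
\Pr\{\sigma\text{ fails}\}\le\E[\Ex]\le\frac{\Delta}{2\sigma}\,\E\Bigl|\sum_{s=1}^S\psi(\xi^s)\Bigr|\le\frac{\Delta\sqrt{SJ}}{2\sigma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both parts the first inequality follows from~\eqref{eq:fail}.

\smallskip\noindent\textbf{(a).} Each $m\in\{0,\dots,S-1\}$ corresponds to an interval of risk levels of length $1/S$. By~\eqref{eq:key-a},
\[
\sigma\int_0^1\E[\Ex]\,d\alpha\le\kappa\sum_{m=0}^{S-1}\E[q_{m-1}-q_m]=\kappa\,\E[q_{-1}-q_{S-1}]=\kappa\Delta,
\]
since $T=\varnothing$ gives $q_{S-1}=\min_\X f$.

\smallskip\noindent\textbf{(b).} The sum in~\eqref{eq:key-b} has mean zero and variance $SJ$. We may therefore replace $p$ by $p-f_{\max}+\Delta/2$, whose absolute value is at most $\Delta/2$. The last inequality is the Cauchy--Schwarz inequality.
\end{proof}

For $B\in\B$, let $p_B$, $\M_B$, and $\Ex_B$ be the quantities obtained by minimizing over $B$ in place of $\X$, with the same cap $f_{\max}$. The proofs of Lemmas~\ref{lem:sens} and~\ref{lem:key} apply to them unchanged. This yields almost sure versions of both \cite[Theorem~3.1]{LJJ} and its local counterpart \cite[Corollary~3.2]{LJJ}.

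\begin{corollary}\label{cor:as}
Under Assumption~\ref{ass:density}, the following holds with probability one. If $\hat\X\ne\varnothing$, then $\sigma_\rP<\infty$ and (E1)--(E4) are equivalent. Moreover, every local minimizer of Problem~\eqref{p:saa} is a local minimizer of $F^\rP$ and $F^\rL$ on $\X$ for all large $\sigma$.
\end{corollary}

\begin{proof}
By~\eqref{eq:key-a}, $\E[\Ex^\rP_B]\le S\kappa\Delta/\sigma\to0$ as $\sigma\to\infty$. Since $\B$ is countable, almost surely the problem restricted to $B$ has a finite least exact primal parameter for every $B\in\B$ that meets $\hat\X$. Taking $B=\X$ and using Lemma~\ref{lem:threshold} proves the first claim. A local minimizer of~\eqref{p:saa} minimizes $f$ over $\hat\X\cap B$ for some $B\in\B$ that is a neighborhood of it in $\X$. For large $\sigma$, it therefore minimizes $F^\rP$ over $B$, and hence also $F^\rL\ge F^\rP$.
\end{proof}

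\section{From Averaged to Fixed Risk Levels}\label{sec:asym}

Theorem~\ref{thm:finite}(a) is free of $S$, but the risk levels at which $\sigma$ is likely to fail could move with $S$. In this section we fix the risk level and bound the failure probability in terms of the true problem~\eqref{p:ccp}. We first expand the penalized optimal value to first order, and then insert the expansion into Lemma~\ref{lem:key}.

\subsection{Expansion of the Penalized Optimal Value}

Define the violation probability and the empirical process by
\[
\Pi(\x):=\Pr\{g(\x,\txi)>0\},\qquad
\G_S(\x,t):=\frac1{\sqrt S}\sum_{s=1}^S\Bigl(\ind\{g_s(\x)>t\}-\Pr\{g(\x,\txi)>t\}\Bigr).
\]
Let $\|\G_S\|:=\sup_{\x\in\X,\,t\ge0}|\G_S(\x,t)|$ and $D_S:=(\E\|\G_S\|^2)^{1/2}$.

\begin{assumption}\label{ass:donsker}
For every $\x\in\X$, $\Pr\{g(\x,\txi)=0\}=0$. The class of functions $\ind\{g(\x,\cdot)>t\}$, with $\x\in\X$ and $t\ge0$, is Donsker for the law of $\txi$.
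\end{assumption}

The Donsker property holds whenever the class has finite Vapnik--Chervonenkis (VC) dimension. This covers every semialgebraic $g$, including the three models above. Assumptions~\ref{ass:density} and~\ref{ass:donsker} are in force in this section.

By~\eqref{eq:level}, the set $\{\eta:0<g(\x,\omega,\eta)\le t\}$ has diameter at most $t$. Hence
\begin{equation}\label{eq:slab}
\Pr\{0<g(\x,\txi)\le t\}\le\kappa t .
\end{equation}
By dominated convergence, $\x\mapsto\ind\{g(\x,\txi)>0\}$ is continuous from $\X$ to $L^2$, and thus uniformly continuous. In particular, $\Pi$ is continuous. Let
\[
w_S(\delta):=\sup\bigl\{|\G_S(\x,t)-\G_S(\x',0)|:\ \|\x-\x'\|_2\le\delta,\ 0\le t\le\delta\bigr\}.
\]
The uniform continuity, \eqref{eq:slab}, and Proposition~\ref{prop:donsker} give
\begin{equation}\label{eq:emp}
\sup_S\E\|\G_S\|^4<\infty,\qquad\lim_{\delta\downarrow0}\limsup_{S\to\infty}\E[w_S(\delta)^2]=0 .
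\end{equation}
Put $\varepsilon_S:=(1+\|\G_S\|)/\sqrt S$. Then $\varepsilon_S=O_P(S^{-1/2})$, and Markov's inequality yields
\begin{equation}\label{eq:tail}
\Pr\{\varepsilon_S>c\}=O(S^{-2})\qquad\text{for every fixed }c>0 .
\end{equation}

For $B\in\B$ and $a\in\Re$, define
\[
V_B(a):=\min\bigl\{f_{\max},\ \inf\{f(\x):\x\in B,\ \Pi(\x)\le a\}\bigr\},\qquad V:=V_\X .
\]
Call $\alpha$ \emph{regular} if every $V_B$ is differentiable at $\alpha$. These are countably many monotone functions, so \emph{almost every risk level is regular}. Regularity does not depend on $S$ or $\sigma$.

Fix a regular $\alpha\in(0,1)$ at which Problem~\eqref{p:ccp} is feasible. Its solution set is the nonempty compact set $\X^*=\{\x\in\X:f(\x)\le V(\alpha),\ \Pi(\x)\le\alpha\}$. Put
\[
\ell:=|V'(\alpha)|,\qquad L_B:=\sup_{a\ne\alpha}\frac{|V_B(a)-V_B(\alpha)|}{|a-\alpha|},\qquad L:=L_\X\ge\ell .
\]
Each $L_B$ is finite because $V_B$ is bounded and differentiable at $\alpha$. If $B$ meets $\X^*$, then the nonnegative function $V_B-V$ vanishes at $\alpha$, so
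\begin{equation}\label{eq:same-slope}
V_B(\alpha)=V(\alpha),\qquad V_B'(\alpha)=-\ell .
\end{equation}
Thus the marginal price of risk is the same near every solution. This fact takes the place of a constraint qualification. Finally, call $\sigma$ \emph{admissible} if $j=\rL$ and $\sigma>0$, or if $j=\rP$ and $\sigma>\kappa L$.

\begin{lemma}\label{lem:local}
Let $\sigma$ be admissible. There exist constants $\gamma>0$ and $\beta\ge0$ with $\gamma L<\sigma$ such that every $\x\in\X$ satisfies
\begin{equation}\label{eq:risk}
\Pi(\x)\le\alpha+\gamma R(\x)+\frac\beta S-\frac{\G_S(\x,t_{\x})}{\sqrt S},
\end{equation}
where $t_{\x}=R(\x)$ if $j=\rP$ and $t_{\x}=1/(\gamma S)$ if $j=\rL$. Moreover, if $B\in\B$ meets $\X^*$, there is a constant $C$, independent of $S$ and of the sample, such that $|p_B-V(\alpha)|\le C\varepsilon_S$ and
\[
R(\x)\le C\varepsilon_S,\qquad f(\x)\le V(\alpha)+C\varepsilon_S,\qquad\Pi(\x)\le\alpha+C\varepsilon_S\qquad\forall\x\in\M_B .
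\]
\end{lemma}

\begin{proof}
By~\eqref{eq:slab}, for every $t\ge0$,
\[
\Pi(\x)\le\frac1S\,|\{s:g_s(\x)>t\}|-\frac{\G_S(\x,t)}{\sqrt S}+\kappa t .
\]
At most $m\le\alpha S$ constraint values exceed $R^\rP(\x)$. This proves~\eqref{eq:risk} for $j=\rP$ with $\gamma=\kappa$ and $\beta=0$. For $t>0$, at most $m+R^\rL(\x)/t$ values exceed $t$. This proves~\eqref{eq:risk} for $j=\rL$ with any $\gamma>0$ satisfying $\gamma L<\sigma$, and $\beta=\kappa/\gamma$.

We have $f(\x)\ge V(\Pi(\x))$, and $V$ is nonincreasing. Hence \eqref{eq:risk} and the definition of $L$ give
\begin{equation}\label{eq:lower}
F(\x)\ge V(\alpha)+(\sigma-\gamma L)R(\x)-L\Bigl(\frac\beta S+\frac{\|\G_S\|}{\sqrt S}\Bigr)\qquad\forall\x\in\X .
\end{equation}
On the other hand, $N(\x)/S=\Pi(\x)+\G_S(\x,0)/\sqrt S$. Every $\x$ with $\Pi(\x)\le\alpha-\|\G_S\|/\sqrt S$ therefore has $N(\x)\le\alpha S$ and lies in $\hat\X$. By~\eqref{eq:same-slope},
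\begin{equation}\label{eq:upper}
p_B\le V_B\Bigl(\alpha-\frac{\|\G_S\|}{\sqrt S}\Bigr)\le V(\alpha)+L_B\frac{\|\G_S\|}{\sqrt S}.
\end{equation}
Since $f_{\max}\ge V(\alpha)$, inequalities \eqref{eq:lower} and~\eqref{eq:upper} bound $|p_B-V(\alpha)|$ as claimed. For $\x\in\M_B$ we have $f(\x)\le F(\x)=p_B$, so they also bound $f(\x)$ and $R(\x)$. The bound on $\Pi(\x)$ then follows from~\eqref{eq:risk}.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $\sigma$ be admissible, let $B\in\B$ meet $\X^*$, and let $\chi$ satisfy $\E\chi(\txi)=0$ and $0<\tau^2:=\E\chi(\txi)^2<\infty$. Then
\[
\limsup_{S\to\infty}\E\Bigl[p_B\sum_{s=1}^S\chi(\xi^s)\Bigr]\le\ell c,\qquad\text{where }c:=\max_{\x\in\X^*\cap B}\E\bigl[\chi(\txi)\ind\{g(\x,\txi)>0\}\bigr].
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ and write $B$ as a finite union of members of $\B$ of diameter at most $\delta$. Let $B_1,\dots,B_n$ be those that meet $\X^*$, and choose $\x_i\in B_i\cap\X^*$. Set $Y_S:=\min_i\G_S(\x_i,0)$ and $w:=w_S(\delta)$. Note that $|Y_S|\le\|\G_S\|$ and $w\le2\|\G_S\|$.

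\smallskip\noindent\textbf{Step 1: Upper expansion.}
Let $i$ attain $Y_S$. Then $\G_S(\x,0)\le Y_S+w$ on $B_i$, so every $\x\in B_i$ with $\Pi(\x)\le\alpha-(Y_S+w)/\sqrt S$ lies in $\hat\X$. Applying~\eqref{eq:same-slope} to the finitely many sets $B_i$, we obtain
\[
p_B\le V_{B_i}\Bigl(\alpha-\frac{Y_S+w}{\sqrt S}\Bigr)=V(\alpha)+\frac{\ell(Y_S+w)}{\sqrt S}+o_P(S^{-1/2}).
\]

\smallskip\noindent\textbf{Step 2: Lower expansion.}
The union of the remaining members of the cover is compact and disjoint from $\X^*$. On it, the continuous function $\max\{f-V(\alpha),\Pi-\alpha\}$ is bounded below by a positive constant. By Lemma~\ref{lem:local}, with probability tending to one, every $\x\in\M_B$ therefore lies in some $B_i$ and has $t_{\x}\le\delta$.

On this event, take $\x\in\M_B$ and let $r:=R(\x)$. Then $\G_S(\x,t_{\x})\ge Y_S-w$. From $p_B=f(\x)+\sigma r$ and~\eqref{eq:risk}, we get
\[
p_B\ge V(\alpha+u)+\sigma r,\qquad u:=\gamma r+\frac\beta S-\frac{Y_S-w}{\sqrt S}.
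\]
If $\M_B=\varnothing$, then $p_B=f_{\max}$ and the same inequality holds with $r=0$. In both cases, $|u|$ is at most a constant times $\varepsilon_S$. Differentiability of $V$ at $\alpha$ gives
\[
p_B\ge V(\alpha)+\frac{\ell(Y_S-w)}{\sqrt S}+(\sigma-\gamma\ell)r-o_P(S^{-1/2}),
\]
and the term $(\sigma-\gamma\ell)r$ is nonnegative because $\ell\le L$.

\smallskip\noindent\textbf{Step 3: Covariances.}
By Steps 1 and 2,
\[
U_S:=\Bigl[\,\bigl|\sqrt S\,(p_B-V(\alpha))-\ell Y_S\bigr|-\ell w\Bigr]_+
\]
tends to zero in probability. By Lemma~\ref{lem:local}, $U_S$ is at most a constant times $1+\|\G_S\|$. Hence~\eqref{eq:emp} implies that $U_S\to0$ in $L^2$. Let $Z_S:=S^{-1/2}\sum_s\chi(\xi^s)$, which has mean zero and variance $\tau^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cov}
\E\Bigl[p_B\sum_{s}\chi(\xi^s)\Bigr]=\E\bigl[\sqrt S\,(p_B-V(\alpha))Z_S\bigr]\le\ell\,\E[Y_SZ_S]+\ell\tau\,(\E w^2)^{1/2}+o(1).
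\end{equation}

The vector $(\G_S(\x_1,0),\dots,\G_S(\x_n,0),Z_S)$ converges in distribution to a centered Gaussian vector $(\Gamma_1,\dots,\Gamma_n,Z)$ with $\E Z^2=\tau^2$ and $c_i:=\E[\Gamma_iZ]\le c$. The products $Y_SZ_S$ are bounded in $L^{4/3}$ by H\"older's inequality, so $\E[Y_SZ_S]\to\E[Z\min_i\Gamma_i]$.

Write $\Gamma_i=\Gamma_i'+c_iZ/\tau^2$, where the vector $\Gamma'$ is independent of $Z$. For fixed $\Gamma'$, the quantity
\[
\min_i\Gamma_i-cZ/\tau^2=\min_i\bigl\{\Gamma_i'-(c-c_i)Z/\tau^2\bigr\}
\]
is nonincreasing in $Z$. Its covariance with $Z$ is therefore nonpositive, which means that $\E[Z\min_i\Gamma_i]\le c$. Letting $S\to\infty$ and then $\delta\downarrow0$ in~\eqref{eq:cov}, and using~\eqref{eq:emp}, proves the lemma.
\end{proof}

\subsection{Penalty Parameters Independent of the Sample Size}

Under Assumption~\ref{ass:fisher}, define
\[
\lambda(\alpha):=|V'(\alpha)|\,\max_{\x\in\X^*}\E\bigl[\psi(\txi)\ind\{g(\x,\txi)>0\}\bigr].
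\]
If $g=g_0(\x,\omega)+\eta$, then by~\eqref{eq:score} the expectation is the density of $g(\x,\txi)$ at zero. So $\lambda(\alpha)$ converts the price of risk into a price per unit of $g$, and it plays the role of a Lagrange multiplier for Problem~\eqref{p:ccp}.

\begin{theorem}\label{thm:asym}
Suppose that Assumptions~\ref{ass:density} and~\ref{ass:donsker} hold. The following statements hold at every regular risk level at which Problem~\eqref{p:ccp} is feasible, and thus at almost every feasible risk level. Let $\sigma>0$ in the lifted formulation and $\sigma>\kappa L$ in the primal formulation.
\begin{itemize}
\item[(a)] There is a finite integer $K$, independent of $\sigma$, such that
\[
\limsup_{S\to\infty}\E[\Ex]\le\frac{K\kappa|V'(\alpha)|}{\sigma}.
\]
If Problem~\eqref{p:ccp} has a unique solution, one can take $K=1$.
\item[(b)] If Assumption~\ref{ass:fisher} holds, then, for any number of solutions,
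\[
\limsup_{S\to\infty}\E[\Ex]\le\frac{\lambda(\alpha)}{\sigma}\le\frac{\min\{\kappa,\sqrt{\alpha(1-\alpha)J}\}\,|V'(\alpha)|}{\sigma}.
\]
\item[(c)] If Assumption~\ref{ass:fisher} holds and $\sigma>\kappa L$, then $\E[\Ex]\le L\sqrt J\,D_S/\sigma$ for every $S\ge1$, and $\sup_SD_S<\infty$.
\end{itemize}
The same bounds hold with $\Pr\{\sigma\text{ fails}\}$ in place of $\E[\Ex]$.
\end{theorem}

\begin{proof}
The last sentence follows from~\eqref{eq:fail}.

\smallskip\noindent\textbf{(a).} We first localize. Let $\X^{**}:=\{\x\in\X^*:\Pi(\x)=\alpha\}$, which is compact. For $\x\in\X^{**}$, the events $\{g(\x,\txi)>0\}$ and $\{g(\x,\txi)<0\}$ have probabilities $\alpha$ and $1-\alpha$. By continuity of $g(\cdot,\xi)$, there exist $\epsilon>0$ and a neighborhood $B\in\B$ of $\x$ in $\X$ such that both
\[
A^+:=\Bigl\{\xi:\min_Bg(\cdot,\xi)>\epsilon\Bigr\}\qquad\text{and}\qquad A^-:=\Bigl\{\xi:\max_Bg(\cdot,\xi)\le0\Bigr\}
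\]
have positive probability. Choose $K$ such sets $B_1,\dots,B_K$ whose interiors relative to $\X$ cover $\X^{**}$. At most one set is needed if $\X^*$ is a singleton.

If $\x\in\M\setminus\hat\X$, then $N(\x)\ge m+1>\alpha S$, so $\Pi(\x)\ge\alpha-\varepsilon_S$. Together with Lemma~\ref{lem:local}, this bounds $\max\{f(\x)-V(\alpha),|\Pi(\x)-\alpha|\}$ by a constant times $\varepsilon_S$. This continuous function is positive outside $\X^{**}$. By compactness, there is $\delta>0$ such that $\M\setminus\hat\X\subseteq\bigcup_kB_k$ whenever $\varepsilon_S\le\delta$. Since $\M\cap B_k\subseteq\M_{B_k}$,
\[
\Ex\le\sum_{k=1}^K\Ex_{B_k}+S\,\ind\{\varepsilon_S>\delta\}.
\]
The last term has expectation $O(1/S)$ by~\eqref{eq:tail}. It remains to show that $\limsup_S\sigma\E[\Ex_B]\le\kappa\ell$ for each $B=B_k$.

Define $q_{m-1}$ and $q_m$ on $B$, and let $C$ be the constant of Lemma~\ref{lem:local} for $B$. If $\xi^1\in A^-$, then adding scenario~$1$ to a set $T$ does not change $R_T$ on $B$, so $p_B=q_m$.

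If $\xi^1\in A^+$ and $C\varepsilon_S\le\epsilon$, we claim that $p_B=q_{m-1}$. Indeed, any $\x\in\M_B$ has $R(\x)\le\epsilon<g_1(\x)$. A set $T$ attaining $R(\x)$ therefore omits scenario~$1$, and $p_B\ge q_{m-1}$. If $\M_B=\varnothing$, then $p_B=f_{\max}\ge q_{m-1}$. The reverse inequality is~\eqref{eq:sandwich}.

Let $\chi:=\ind_{A^+}/\Pr(A^+)-\ind_{A^-}/\Pr(A^-)$. The values $q_{m-1}$ and $q_m$ are independent of $\xi^1$, so the two cases above give
\[
\E[p_B\,\chi(\xi^1)]\ge\E[q_{m-1}-q_m]-\frac{\Delta\Pr\{C\varepsilon_S>\epsilon\}}{\Pr(A^+)}.
\]
By~\eqref{eq:key-a}, \eqref{eq:tail}, and symmetry,
\[
\sigma\,\E[\Ex_B]\le\kappa\,\E\Bigl[p_B\sum_{s=1}^S\chi(\xi^s)\Bigr]+O(1/S).
\]
The function $\chi$ has mean zero, and $\E[\chi(\txi)\ind\{g(\x,\txi)>0\}]=1$ for every $\x\in B$. Lemma~\ref{lem:cov} now gives the required bound $\kappa\ell$.

\smallskip\noindent\textbf{(b).} The first inequality follows from~\eqref{eq:key-b} and Lemma~\ref{lem:cov} with $B=\X$ and $\chi=\psi$. For the second, we may assume that $\ell>0$. By~\eqref{eq:level}, the set $\{\eta:g(\x,\omega,\eta)>0\}$ is empty, all of $\Re$, or a half-line unbounded above. Hence~\eqref{eq:score} gives $\E[\psi(\txi)\ind\{g(\x,\txi)>0\}]\le\kappa$. Moreover, every $\x\in\X^*$ has $\Pi(\x)=\alpha$, since otherwise $V$ would be constant on $[\Pi(\x),\alpha]$. As $\E\psi(\txi)=0$, the Cauchy--Schwarz inequality bounds the same expectation by $\sqrt{\alpha(1-\alpha)J}$.

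\smallskip\noindent\textbf{(c).} We use~\eqref{eq:lower} for $j=\rP$, where $\beta=0$, and~\eqref{eq:upper} for $j=\rL$ and $B=\X$. They give
\[
V(\alpha)-\frac{L\|\G_S\|}{\sqrt S}\le p^\rP\le p^\rL\le V(\alpha)+\frac{L\|\G_S\|}{\sqrt S}.
\]
Replacing $p$ by $p-V(\alpha)$ in~\eqref{eq:key-b} and applying the Cauchy--Schwarz inequality proves the bound. The sequence $D_S$ is bounded by~\eqref{eq:emp}.
\end{proof}

Three consequences of Theorem~\ref{thm:asym} deserve mention.
\begin{itemize}
\item[(i)] Part (a), Corollary~\ref{cor:as}, and Lemma~\ref{lem:threshold}(a) imply that
\[
\lim_{\sigma\to\infty}\ \sup_{S\ge1}\ \Pr\{\hat\X\ne\varnothing,\ \sigma_\rP>\sigma\}=0 .
\]
Thus, for any prescribed confidence, a single parameter serves both formulations at each sample size.
\item[(ii)] If the class in Assumption~\ref{ass:donsker} has VC dimension $\nu\geq1$, then $D_S\le c_0\sqrt\nu$ for an absolute constant $c_0$. By part (c), any $\sigma>L\max\{\kappa,c_0\sqrt{J\nu}/\delta\}$ fails with probability at most $\delta$, for every $S$. Part (b) shows that the factor $\sqrt\nu$ disappears as $S\to\infty$.
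\item[(iii)] In the lifted formulation, every fixed $\sigma>0$, however small, gives global minimizers that violate only $O(1)$ scenarios beyond the permitted $m$ in expectation, on the event that the SAA is feasible.
\end{itemize}

\section{Sharpness of the Bounds}\label{sec:sharp}

This section shows that the constants above cannot be improved, even in the polyhedral setting of~\cite{LJJ}. Two further examples explain the restrictions in Theorem~\ref{thm:asym}.

\subsection{Linear Instances Attaining the Constants}

\begin{proposition}\label{prop:sharp}
The following statements hold for both formulations, with instances in which $\X$ is an interval and $f$ and $g(\cdot,\xi)$ are affine.
\begin{itemize}
\item[(a)] For all $\kappa,\Delta>0$ and $\sigma\ge\kappa\Delta$, there is an instance with $\int_0^1\Pr\{\sigma\text{ fails}\}\,d\alpha=\kappa\Delta/\sigma$ for every $S$.
\item[(b)] For all $\alpha\in(0,1)$ and $\Delta>0$, there is a family of instances indexed by $\sigma$, with a common distribution satisfying Assumptions~\ref{ass:density} and~\ref{ass:fisher}, such that for every $S$,
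\[
\lim_{\sigma\to\infty}\sigma\Pr\{\sigma\text{ fails}\}=\frac\Delta2\,\E\Bigl|\sum_{s=1}^S\psi(\xi^s)\Bigr|.
\]
Along $\sigma=\Delta\sqrt{SJ}$, we have $\liminf_{S\to\infty}\Pr\{\sigma\text{ fails}\}>1/3$.
\item[(c)] For all $\sigma>0$ and $\theta,\zeta\in(0,1)$, there is an instance satisfying Assumptions~\ref{ass:basic}--\ref{ass:donsker}, with $\lambda(1/2)=\kappa|V'(1/2)|=\zeta\sigma$, that has the following properties on an open interval around $\alpha=1/2$. Problem~\eqref{p:ccp} has a unique solution, $\lambda$ and $V'$ are continuous, and
\[
\liminf_{S\to\infty}\Pr\{\sigma\text{ fails}\}\ge(1-\theta)\lambda(\alpha)/\sigma .
\]
\end{itemize}
\end{proposition}

\begin{proof}
In all three parts, $f(x)=\sigma x$ and $g(x,\omega,\eta)=\eta-\omega x$ with $\omega>0$. The ratios $u_s:=\eta_s/\omega_s$ are almost surely distinct, and $\hat\X=\X\cap[\hat u,\infty)$ with $\hat u:=u_{(S-m)}$.

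Suppose that $\hat u$ is in the interior of $\X$ and that the scenario attaining it has $\omega_s=1$. For $x$ slightly below $\hat u$, exactly $m+1$ scenarios are violated, and the smallest violation is $\hat u-x$. Thus $R^\rP(x)=R^\rL(x)=\hat u-x$ and $F^j(x)=\sigma\hat u=v^*$ at a point outside $\hat\X$. Hence $\sigma$ fails, as does every smaller parameter.

\smallskip\noindent\textbf{(a).} Let $\X=[0,\Delta/\sigma]$ and $\tilde\omega=1$, and let $\tilde\eta$ be uniform on $[0,1/\kappa]$. Then
\[
\int_0^1\Pr\{\sigma\text{ fails}\}\,d\alpha\ge\frac1S\sum_{k=1}^S\Pr\{\eta_{(k)}<\Delta/\sigma\}=\Pr\{\tilde\eta<\Delta/\sigma\}=\frac{\kappa\Delta}\sigma .
\]
Theorem~\ref{thm:finite}(a) gives the reverse inequality.

\smallskip\noindent\textbf{(b).} Keep $\X$ and $\tilde\omega$ as in (a). Let $\rho(\eta)=\alpha(1-\alpha)e^{\alpha\eta-[\eta]_+}$. Then $\Pr\{\tilde\eta>0\}=\alpha$, $\psi=\ind\{\eta>0\}-\alpha$, and $J=\alpha(1-\alpha)$. We have $\Pr\{\sigma\text{ fails}\}\ge\Pr\{0<\eta_{(S-m)}<\Delta/\sigma\}$. Put
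\[
b_k:=S\binom{S-1}{k-1}\alpha^k(1-\alpha)^{S-k+1},\qquad b_{S+1}:=0 .
\]
The density of $\eta_{(S-m)}$ is continuous and equals $b_{m+1}$ at zero. Since $b_k-b_{k+1}=(k-\alpha S)\binom Sk\alpha^k(1-\alpha)^{S-k}$, summing over $k>m$ gives de Moivre's identity
\[
b_{m+1}=\E\Bigl[\sum_s\psi(\xi^s)\Bigr]_+=\frac12\,\E\Bigl|\sum_s\psi(\xi^s)\Bigr| .
\]
Together with Theorem~\ref{thm:finite}(b), this proves the limit. By the central limit theorem for sample quantiles, $\sqrt{SJ}\,\eta_{(S-m)}$ converges in distribution to a standard normal variable $Z$. The last claim follows from $\Pr\{0<Z<1\}>1/3$.

\smallskip\noindent\textbf{(c).} Let $\X=[-1,1]$, and let $\tilde\eta$ be standard normal with density $\varphi$. Independently, let $\tilde\omega=1$ with probability $1-\theta$ and $\tilde\omega=b$ otherwise, where $b>1$ is chosen so that $\E\tilde\omega=1/\zeta$. The function $\Pi$ is strictly decreasing, with $\Pi(0)=1/2$ and $\Pi'(x)=-\E[\tilde\omega\varphi(\tilde\omega x)]$. For $\alpha\in(\Pi(1),\Pi(-1))$, the unique solution of~\eqref{p:ccp} is $x_\alpha=\Pi^{-1}(\alpha)$, and
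\[
|V'(\alpha)|=\frac{\sigma}{\E[\tilde\omega\varphi(\tilde\omega x_\alpha)]},\qquad\lambda(\alpha)=|V'(\alpha)|\,\E[\varphi(\tilde\omega x_\alpha)].
\]
Since $\kappa=\varphi(0)$ and $x_{1/2}=0$, the values at $\alpha=1/2$ are as stated. Given $u_1,\dots,u_S$, the scenario attaining $\hat u$ has $\omega_s=1$ with probability $(1-\theta)\varphi(\hat u)/|\Pi'(\hat u)|$. As $\hat u\to x_\alpha$ in probability,
\[
\liminf_{S\to\infty}\Pr\{\sigma\text{ fails}\}\ge\frac{(1-\theta)\varphi(x_\alpha)}{\E[\tilde\omega\varphi(\tilde\omega x_\alpha)]}\ge\frac{(1-\theta)\lambda(\alpha)}{\sigma}.
\]
The last step uses $\varphi(\omega x)\le\varphi(x)$ for $\omega\ge1$.
\end{proof}

\subsection{Exceptional Risk Levels and Small Primal Parameters}

The first example shows that Theorem~\ref{thm:asym} cannot extend to every risk level, even for smooth convex data.

\begin{example}
Let $\X=[-1,1]$, $f(x)=x$, $g=x^2+\eta$ with $\tilde\eta$ standard normal, and $\alpha=1/2$. Problem~\eqref{p:ccp} is feasible, and Assumptions~\ref{ass:basic}--\ref{ass:donsker} hold. The sample quantile $\hat\eta:=\eta_{(S-m)}$ tends to zero in probability, and $\Pr\{-1<\hat\eta<0\}\to1/2$. On this event the SAA solution is $\hat x=-|\hat\eta|^{1/2}$, and $R^\rL(x)=x^2-\hat x^2$ slightly to its left. Hence $\sigma_\rP\ge\sigma_\rL\ge\frac12|\hat\eta|^{-1/2}$. Every fixed $\sigma$ therefore satisfies $\liminf_S\Pr\{\sigma\text{ fails}\}\ge1/2$.
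\end{example}

The second example shows that the primal formulation does need a lower bound on $\sigma$, whereas the lifted formulation does not.

\begin{example}
Let $\X=\{0,1\}$, $f(x)=x$, and $g=\eta-x$ with $\tilde\eta$ standard normal. Every $\alpha\in(\Pi(1),1/2)$ is regular and has $V'(\alpha)=0$, so $\sigma_\rL\to0$ in probability by Theorem~\ref{thm:asym}. However, $\eta_{(S-m)}\in(0,1)$ with probability tending to one, and then $\sigma_\rP=1/\eta_{(S-m)}>1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We characterized global exactness of the primal and lifted penalties for convex instances, and we bounded the least exact parameters for random samples without constraint qualifications or convexity. The required parameter does not grow with the sample size, either on average over the risk level or at almost every fixed level, and its worst-case growth under finite Fisher information is of order $\sqrt S$. The quantitative bounds concern global minimizers. They do not exclude infeasible stationary points of a local algorithm, and finding bounds of the same kind for such points is a natural next question. We also leave open whether $K=1$ always suffices in Theorem~\ref{thm:asym}(a), and whether the factor $D_S$ in Theorem~\ref{thm:asym}(c) is necessary.

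\appendix
\section{Preliminaries on Duality, Monotone Functions, and Empirical Processes}\label{sec:prelim}

This appendix collects the published results used in the proofs.

\begin{proposition}[Sion~\cite{Sion}]\label{prop:minimax}
Let $\X$ and $\mathcal Y$ be nonempty convex subsets of Euclidean spaces, with $\X$ compact. If $\Phi:\X\times\mathcal Y\to\Re$ is continuous, convex in its first argument, and concave in its second, then $\min_\X\sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\min_\X\Phi$.
\end{proposition}

\begin{proposition}[Lebesgue; Chabrillac and Crouzeix~\cite{CC}; see also~\cite{BBL}]\label{prop:monotone}
A function $h:\Re^n\to\Re$ that is nondecreasing in each coordinate is Fr\'echet differentiable almost everywhere. If $n=1$, the measure $h'(r)\,dr$ is dominated by the Stieltjes measure $dh$.
\end{proposition}

\begin{proposition}\label{prop:donsker}
Let $\mathcal F$ be the class in Assumption~\ref{ass:donsker}, and regard $\G_S$ as indexed by $\mathcal F$. If $\mathcal F$ is Donsker, then $\sup_S\E\|\G_S\|^4<\infty$ and
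\[
\lim_{\delta\downarrow0}\limsup_{S\to\infty}\E\Bigl[\sup_{\phi,\phi'\in\mathcal F,\ \|\phi-\phi'\|_{L^2}\le\delta}|\G_S\phi-\G_S\phi'|^2\Bigr]=0 .
\]
If $\mathcal F$ has finite VC dimension $\nu\ge1$, then it is Donsker and $D_S\le c_0\sqrt\nu$ for an absolute constant $c_0$.
\end{proposition}

\begin{proof}
For a Donsker class, $\|\G_S\|$ is bounded in probability, and the displayed supremum tends to zero in probability as $S\to\infty$ and then $\delta\downarrow0$ \cite[Section~2.1.2]{VW}. Changing one observation changes $\|\G_S\|$ by at most $S^{-1/2}$. The bounded differences inequality~\cite{McD} therefore gives
\[
\Pr\bigl\{\bigl|\|\G_S\|-\E\|\G_S\|\bigr|>u\bigr\}\le2e^{-2u^2}.
\]
Hence the means are bounded, and so are the fourth moments. Since the displayed supremum is at most $2\|\G_S\|$, its convergence holds in $L^2$. The VC statement follows from \cite[Theorems~2.5.2, 2.6.7, and~2.14.1]{VW}.
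\end{proof}

\noindent\textbf{Measurability.}
A minimum over a compact set of a function that is continuous in $\x$ and measurable in the data equals an infimum over a countable dense subset. Thus $p$ and the $q_k$ are measurable. For any such function $\phi$, the event that $\phi(\x)>0$ for some $\x\in\M$ equals
\[
\bigcup_{n\geq1}\Bigl\{\min_\X\bigl(F+[1/n-\phi]_+\bigr)\le p\Bigr\}.
\]
Taking $\phi=g_{(S-m-k+1)}$ for $1\le k\le S-m$ shows that the excess is measurable. In Lemma~\ref{lem:key}, $\partial_sp$ may be defined everywhere as a lower limit of difference quotients with steps $1/n$. Finally, the suprema of the empirical process are taken over Borel subsets of Euclidean spaces, with jointly measurable terms. They are therefore measurable for the completed probability measure, which we use throughout.

\end{document}
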